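# Analysis of Biclusters under Limited Independence

Claude

*Autonomous unpublished manuscript*

A bicluster of a matrix over a finite alphabet is a submatrix whose rows are identical. Park and Szpankowski showed that in an $n\times n$ matrix generated by a memoryless source, the largest square bicluster has logarithmic side, while the largest bicluster is skinny and has area asymptotic to $An$. We ask how far these laws extend when the entries keep a fixed nondegenerate distribution but are only $k$-wise independent. For every fixed $k\ge2$ we construct such a matrix that, with high probability (whp), contains a constant square of area $\Omega(n^{1+1/\lfloor k/2\rfloor})$. This matches the eigenvalue bound up to a constant factor. The linear law can fail for $k$ up to $c\log n/\log\log n$, and it holds for $k\ge C\log n$. The logarithmic law requires independence of order exactly $\log^2 n$. For fixed $k$ and fixed edge probability, we also show that the largest possible expected clique number of a $k$-wise independent graph on $N$ vertices is $\Theta(N^{1/2+1/(2\lfloor k/2\rfloor)})$.

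**Keywords:** Random matrix, bicluster, biclique, $k$-wise independence, cumulants, planted clique.

---

## 1 Introduction

Biclustering looks for a set of rows of a data matrix that agree on a set of columns, for example genes that behave alike under some experimental conditions. Since biclusters also arise by chance, an observed one is judged against a random reference matrix. Park and Szpankowski (2005) analyzed the memoryless reference model and found two laws. In an $n\times n$ matrix, the largest square bicluster has side asymptotic to $2\log_Q n$, where $1/Q$ is the largest symbol probability. The largest bicluster of arbitrary shape has area asymptotic to $An$, and a bounded number of rows attains this area. For submatrices of ones, Sun and Nobel (2008) sharpened the first law, and Pourmoradnasseri and Theis (2016) extended the second to densities tending to $0$ or $1$.

All these results assume independent entries. It is natural to try to improve them by assuming only that every $k$ entries are independent. For the second law one might expect a constant $k$ to suffice. Indeed, a constant $k$ already controls all biclusters with a bounded number of rows or columns, and in the memoryless model nothing else comes close.

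We show that this expectation is wrong, and by how much. For every fixed $k\ge2$, the largest area possible under $k$-wise independence has order $n^{1+1/\lfloor k/2\rfloor}$. It is attained by a square, the shape that has only polylogarithmic area in the memoryless model. We also locate the amount of independence that each law needs. For the logarithmic law we find it up to a constant factor, and for the linear law up to a factor $O(\log\log n)$.

The closest earlier work is that of Alon and Nussboim (2008) on $k$-wise independent graphs with $N$ vertices. They showed that independence of order $\log^2N$ preserves the clique number, and that independence of order $\log N$ preserves the eigenvalue bound, which limits cliques to $O(\sqrt N)$ vertices. Their examples have cliques of size $N^{\Theta(1/k)}$. For fixed $k$ one can reach any size $o(\sqrt N)$ by combining the Fourier expansion of the planted clique model (cf. Barak et al. (2019)) with the approximation theorem of O'Donnell and Zhao (2018). That route stops at $\sqrt N$, because a larger planted clique moves the counts of small subgraphs by many standard deviations. A superlinear bicluster requires passing this barrier.

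We pass it by surrounding the planted clique with dependent noise that cancels its effect on every small subgraph. The general idea of adjusting the noise to hide a planted object is known as quiet planting (cf. Bandeira et al. (2021)). Here the cancellation is exact, although the clique creates an eigenvalue polynomially larger than the usual ones. The main tool, Lemma 3.3, says that the joint cumulants of the edges can be prescribed freely, up to a size determined by connectivity. The constructions are the contribution of this paper; the accompanying upper bounds use standard moment methods.

Section 2 states the results and Section 3 proves them. The proof of one lemma is given in the appendix.

## 2 Main Results

Fix an alphabet $\mathcal A=\{1,\dots,V\}$ with $V\ge2$ and positive probabilities $p_1,\dots,p_V$. Put
$$p_{\max}=\max_x p_x,\qquad Q=p_{\max}^{-1},\qquad P_a=\sum_xp_x^a,\qquad A=\max_{a\in\mathbb N}aP_a .$$
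A random matrix $M=(m_{ij})\in\mathcal A^{n\times n}$ is *$k$-wise independent* if every entry has law $(p_x)$ and any $k$ entries are independent. Let $W_n$ be the largest area of a bicluster of $M$, and let $L_n$ be the largest side of a square bicluster. A *constant square* is a square submatrix filled with one symbol. Rows and columns of a submatrix need not be consecutive. Logarithms without a base are natural, and the positive constants $c,C$ depend only on the symbol probabilities.

For independent entries, Park and Szpankowski (2005) give, in probability,
$$L_n\sim2\log_Qn,\qquad W_n\sim An .$$

**Example 2.1** *Let $m_{ij}=\xi_i\eta_j$, where the $\xi_i$ and $\eta_j$ are independent uniform signs. Any three entries correspond to a forest in $K_{n,n}$, so they are independent. There are only two kinds of rows, and hence $W_n\ge n^2/2$.*

This example, a bipartite form of one in Alon and Nussboim (2008), is not $4$-wise independent. Our main theorem gives the optimal order for every fixed $k$.

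**Theorem 2.1** *Let $k\ge2$ and $\ell=\lfloor k/2\rfloor$.*

*(i) If $k\le n$, every $k$-wise independent matrix satisfies $\mathbf E W_n\le Cn^{1+1/\ell}$.*

*(ii) For fixed $k$, there are $k$-wise independent matrices that whp contain a constant square of area at least $c_kn^{1+1/\ell}$. Here $c_k>0$ depends only on $k$ and the symbol probabilities.*

The construction still works when $k$ grows, almost until the linear law takes over.

**Theorem 2.2** *(i) If $k\ge C\log n$, then $W_n/n\to A$ in probability for every sequence of $k$-wise independent matrices.*

*(ii) If $2\le k\le \log n/(100\log\log n)$ and $\ell=\lfloor k/2\rfloor$, there are $k$-wise independent matrices that whp contain a constant square of area at least*
$$\frac{n^{1+1/\ell}}{\log^{123}n}\ \ge\ n\log^{77}n .$$

The numerical constants are not optimized, and we leave open the range of $k$ between the two parts. The logarithmic law needs much more independence.

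**Theorem 2.3** *(i) If $k\ge8\log_Q^2n$, then $L_n/\log_Qn\to2$ in probability for every sequence of $k$-wise independent matrices.*

*(ii) For fixed $0<\varepsilon<1/2$ and $k\le c\varepsilon^2\log^2n$, there are $k$-wise independent matrices that whp contain a constant square of side at least $n^{1/2-\varepsilon}$.*

**Remark:** Our constructions first produce $k$-wise independent graphs on $N$ vertices, with any fixed edge probability $p\in(0,1)$. They show that, for fixed $k\geq2$, the largest possible expected clique number is
$$\Theta\big(N^{1/2+1/(2\lfloor k/2\rfloor)}\big).$$
They also give cliques of size $N^{1/2-\varepsilon}$ for $k\le c\varepsilon^2\log^2N$. Thus the order $\log^2N$ in the theorem of Alon and Nussboim is optimal.

## 3 Analysis

A *subgraph* $H$ is a nonempty set of edges of $K_N$. It has $|H|$ edges and $v(H)$ incident vertices. Fix $p\in(0,1)$ and put $\beta=\min\{p,1-p\}/3$. Let $\mu_0$ be the law of independent Bernoulli($p$) edge indicators $x_e$, and let
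$$\phi_H=\prod_{e\in H}\frac{x_e-p}{\sqrt{p(1-p)}} .$$
Together with $1$, these functions form an orthonormal basis of $L^2(\mu_0)$. A random graph is $k$-wise independent with edge probability $p$ exactly when $\mathbf E\phi_H=0$ for all $1\le|H|\le k$.

To turn such a graph into a matrix, take $N=2n$ and $p=p_1$, and call half of the vertices rows and the other half columns. Put the symbol $1$ wherever an edge is present. Fill the other positions independently, using the law $(p_x)$ conditioned on $x\ne1$. The matrix is $k$-wise independent, and a clique with $s$ vertices in each half gives a constant square of side $s$.

We use three standard tools.

*Norms.* If $X$ is an $a\times b$ matrix with independent centered entries in $[-1,1]$, then
$$\mathbf E\|X\|^{2\ell}\le\big(C_0(a+b+\ell)\big)^\ell \tag{1}$$
for an absolute constant $C_0$. This follows by integrating the tail bound in Theorem 4.4.5 of Vershynin (2018).

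*Hypercontractivity.* If $g$ has degree at most $d$ and $q\ge2$, then under $\mu_0$
$$\|g\|_q\le(q/\beta)^{d/2}\|g\|_2 . \tag{2}$$
For polynomials in independent uniform signs, the factor $q^{d/2}$ suffices (Theorems 10.21 and 9.21 of O'Donnell (2014)).

*Cumulants.* For random variables $Y=(Y_e)$, the joint cumulant on $H$ is
$$\operatorname{cum}_H(Y)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbf E\prod_{e\in B}Y_e ,$$
where $\pi$ runs over the partitions of $H$. It is multilinear, and it is additive over independent families $Y$. It vanishes if the variables indexed by $H$ split into two nonempty independent groups. Moreover,
$$\mathbf E\prod_{e\in H}Y_e=\sum_\pi\prod_{B\in\pi}\operatorname{cum}_B(Y). \tag{3}$$

### 3.1 Proof of Theorem 2.1

We begin with the upper bound. For a symbol $x$, let $X^{(x)}$ have entries $\mathbf 1\{m_{ij}=x\}-p_x$. An $a\times b$ bicluster contains a constant submatrix with $a$ rows and at least $b/V$ columns. Hence
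$$W_n\le V(1-p_{\max})^{-2}\max_x\|X^{(x)}\|^2 .$$
For $X=X^{(x)}$, each term of $\operatorname{tr}(XX^T)^\ell$ involves at most $2\ell\le k$ entries. Its expectation is therefore the same as for independent entries, and (1) gives
$$\mathbf E\|X\|^{2\ell}\le\mathbf E\operatorname{tr}(XX^T)^\ell\le n(3C_0n)^\ell .$$
Part (i) follows from Jensen's inequality. The upper bound in the Remark is proved in the same way. A clique of size $s$ forces the centered adjacency matrix to have norm at least $(1-p)(s-1)$, and in the independent model (1) applies to its two triangular halves.

The lower bound comes from the following statement.

**Proposition 3.1** *Let $\ell\geq1$ and $k=2\ell+1$, and let $N$ be even and sufficiently large in terms of $p$. Suppose that $\gamma$ and $\lambda=\gamma N^{1/(2\ell)}$ satisfy*
$$\lambda\ge1,\qquad \gamma\le\frac{\beta}{21k^{10}},\qquad \frac{\gamma^\ell}{\lambda}\le\beta^kk^{-19k}(8k\log N)^{-k/2}. \tag{4}$$
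*Then some $k$-wise independent graph with edge probability $p$ whp has a clique with at least $c\lambda\sqrt N$ vertices in each half. The constant $c$ and the rate of convergence depend only on $p$.*

For fixed $\ell$, take $\gamma=\beta/(21k^{10})$. Then $\lambda$ grows as a power of $N$, so (4) holds for large $N$. Since $(2\ell+1)$-wise independence implies $2\ell$-wise independence, this proves Theorem 2.1(ii).

It remains to prove the proposition. We first build the noise.

**Prescribing cumulants.** For $|H|\ge2$, let $\sigma(H)$ be the least number of vertices shared by $H_1$ and $H_2$, over all partitions of $H$ into two nonempty edge sets. Thus $\sigma(H)=0$ if $H$ is disconnected, $\sigma(H)=2$ if $H$ is $2$-connected, and $\sigma(H)=1$ otherwise. Define
$$w(H)=N^{(\sigma(H)-v(H))/2}.$$

**Lemma 3.2** *Let $H,B_1,\dots,B_t$ be subgraphs, not necessarily distinct, with at least two edges each. Assume that:*

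*(a) every edge lying in one member of this list lies in at least two;*

*(b) every $B_i$ shares an edge with $H$;*

*(c) the graph on $\{1,\dots,t\}$ that joins $i$ and $j$ when $B_i$ and $B_j$ share an edge is connected.*

*If $u$ vertices of $\bigcup_i B_i$ lie outside $H$, then $\prod_iw(B_i)\le N^{-u}w(H)$.*

**Proof.** Partition $H$ into $H_1,H_2$ with $\sigma(H)$ common vertices. Form an auxiliary graph with nodes $H_1,H_2,B_1,\dots,B_t$. Join two nodes if they share an edge, and also join $H_1$ to $H_2$.

This graph is $2$-connected. If a node $B_i$ is deleted, every other $B_j$ remains adjacent to $H_1$ or $H_2$, by (b). If $H_1$ is deleted, the $B_i$ remain connected by (c), and $H_2$ is adjacent to one of them by (a). The same holds with $H_1$ and $H_2$ exchanged.

By the $st$-numbering theorem of Lempel et al. (1967), for any edge $st$ of a $2$-connected graph, the nodes can be ordered from $s$ to $t$ so that every other node has an earlier and a later neighbor. Take such an order from $H_1$ to $H_2$.

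Call a vertex of $B_i$ *intermediate for $B_i$* if it belongs to both an earlier and a later subgraph. Let $B_i^-$ and $B_i^+$ be the sets of edges that $B_i$ shares with earlier and with later subgraphs. Both sets are nonempty, and by (a) their union is $B_i$. If they have a common edge, its two ends are intermediate. Otherwise they partition $B_i$. In either case $B_i$ has at least $\sigma(B_i)$ intermediate vertices.

Let $m_x$ be the number of the $t+2$ subgraphs that contain the vertex $x$. For each of the $v(H)+u$ vertices that occur, (a) gives $m_x\ge2$, and $x$ is intermediate exactly $m_x-2$ times. Therefore
$$\sum_i\sigma(B_i)\le\sum_x(m_x-2)=v(H)+\sigma(H)+\sum_iv(B_i)-2\big(v(H)+u\big).$$
This rearranges to the claim. ∎

Let $(G_e)$ be independent uniform signs, and write $G_S=\prod_{e\in S}G_e$.

**Lemma 3.3** *Let $k\ge3$ and $0<\theta\le k^{-13k}$. For every subgraph with $2\le|H|\le k$, let a real number $\kappa(H)$ be given with $|\kappa(H)|\le\theta w(H)$. Then there are centered polynomials $F_e$ in the signs, of degree less than $k$ and with $\|F_e\|_2\le k^{3k}\theta$, such that $Z_e=G_e+F_e$ satisfies*
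$$\operatorname{cum}_H(Z)=\kappa(H)\qquad(2\le|H|\le k).$$

**Proof.** For a real vector $\tau=(\tau_B)_{2\le|B|\le k}$, put $\|\tau\|=\max_B|\tau_B|/w(B)$ and
$$F_e=\sum_{B\ni e}\frac{\tau_B}{|B|}\,G_{B\setminus\{e\}} .$$
We look for a suitable $\tau$ in the box $\|\tau\|\le2\theta$.

Expand $\operatorname{cum}_H(Z)$ by multilinearity. A term is specified by a set $R\subseteq H$ and a subgraph $B_e\ni e$ for each $e\in R$. Put $S_e=B_e\setminus\{e\}$ for $e\in R$, and $S_e=\{e\}$ for $e\in H\setminus R$. The term equals $\prod_{e\in R}(\tau_{B_e}/|B_e|)$ times the joint cumulant of $(G_{S_e})_{e\in H}$.

That cumulant has absolute value at most $k^k$, which bounds the number of ordered partitions of $H$. It vanishes unless both of the following hold.

- Every edge lies in an even number of the sets $S_e$. Otherwise, reversing the sign of that edge preserves the law and negates the cumulant.
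- The intersection graph of the sets $S_e$ is connected. Otherwise, the variables split into two independent groups.

The term with $R=\emptyset$ is therefore zero. If $R=\{e\}$, the parity condition forces $B_e=H$. The cumulant is then $1$, because the full product is $1$ and every nonempty proper subproduct has mean zero. Summing over $e\in H$, we obtain
$$\operatorname{cum}_H(Z)=\tau_H+\Psi_H(\tau),$$
where the polynomial $\Psi_H$ collects the terms with $|R|\ge2$.

Lemma 3.2 applies to $H$ and $(B_e)_{e\in R}$ in every nonzero term. An edge $e\in R$ lies in both $H$ and $B_e$, and for all other edges (a) follows from parity. Condition (b) is immediate. For (c), the sets $S_f=\{f\}$ with $f\in H\setminus R$ are pairwise disjoint, and any two neighbors of $S_f$ in the intersection graph both contain $f$. Deleting these sets thus leaves the intersection graph connected.

Fix $R$ with $|R|=t$. Given a tuple $(B_e)_{e\in R}$ with $u$ vertices outside $H$, rename those vertices by the first $u$ names of a fixed list, and call the result its *pattern*. At most $2k+2k(k-1)=2k^2$ vertex names are needed, including those of $H$. So there are at most $(2k^4)^{kt}\le k^{5kt}$ patterns. Each arises from at most $N^u$ tuples. By Lemma 3.2, the sum of $\prod_{e\in R} w(B_e)$ over the nonzero terms is at most $k^{5kt}w(H)$.

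There are at most $2^k$ sets $R$, and $2\theta k^{5k}\le1$. Hence, throughout the box,
$$|\Psi_H(\tau)|\le2^kk^k(2\theta k^{5k})^2w(H)\le\theta w(H).$$
The continuous map $\tau\mapsto\kappa-\Psi(\tau)$ therefore sends the box into itself. By Brouwer's theorem it has a fixed point, and this point gives the required cumulants.

Finally, orthogonality and the same count of patterns give
$$\mathbf EF_e^2\le4\theta^2\sum_{B\ni e}N^{2-v(B)}\le4\theta^2k^{5k}\le\theta^2k^{6k}. \qquad ∎$$

To keep all the $F_e$ bounded we will take $\theta$ polylogarithmically small. For fixed $k$, only the $2\ell$-cycles need a larger correction. The next lemma, proved in the appendix, supplies it.

**Lemma 3.4** *Let $\ell\ge2$ and $k=2\ell+1$, and let $N$ exceed an absolute constant. If $|\eta|\le(21k)^{-2\ell}N^{1-\ell}$, there are random variables $X_e\in[-1,1]$ such that, for $1\le|H|\le k$, the cumulant $\operatorname{cum}_H(X)$ equals $\eta$ when $H$ is a $2\ell$-cycle and equals $0$ otherwise.*

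**Proof of Proposition 3.1.** Put $\rho=\lambda/\sqrt N\le1$.

*Step 1: the planted part.* Give the vertices independent labels $\chi_i=(y_i,z_i)$. With probability $1/(1+\rho)$ the label is $(0,0)$. Otherwise the vertex is *marked*, and its label is drawn from a mixture of two laws:

- $(y,0)$, where $y$ takes the values $1,\ p/2,\ -p$ with probabilities in the ratio $3p^3:8(1-p^2):(4-p^2)$;
- $(0,z)$, where $z$ is uniform on $\{p,-p\}$.

Choose the mixing weights, which depend only on $p$, so that $\mathbf Ey_i^2=\mathbf Ez_i^2$. Direct calculation shows that the first and third moments of $y_i$ and of $z_i$ vanish. For an edge $e=ij$, define
$$\kappa_\chi(e)=(1-p)(y_iy_j-z_iz_j)\in[-p,1-p].$$
This is zero unless both ends are marked, and its mean given either label is zero. It equals $1-p$ when both labels are $(1,0)$. The vertices with that label will form the clique.

*Step 2: the cumulants that cancel it.* A *block* is a single edge or a $2$-connected subgraph. Call it *small* if it has at most $\ell$ edges. Set $\kappa_\chi(H)=0$ if $H$ is not a block.

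For $2$-connected $B$ with $|B|\le k$, we define $\kappa_\chi(B)$ by induction on $|B|$, as a function of the labels on $B$. Let
$$R_\chi(B)=\sum_{\pi:\,|\pi|\ge2}\ \prod_{B'\in\pi}\kappa_\chi(B'),$$
where $\pi$ runs over partitions of $B$. There are three cases.

- If $B$ is small and $r$ is its only marked vertex, put $\kappa_\chi(B)=-(1+\rho)^{v(B)-1}\mathbf E[R_\chi(B)\mid\chi_r]$.
- In every other case in which $B$ has a marked vertex, put $\kappa_\chi(B)=0$.
- If $B$ has no marked vertex, let $\kappa_\chi(B)$ be the constant that makes $\mathbf E[\kappa_\chi(B)+R_\chi(B)]=0$.

For $|H|\le k$, write $m_\chi(H)=\sum_\pi\prod_{B\in\pi}\kappa_\chi(B)$, summed over all partitions of $H$. Every block $B$ has $\mathbf Em_\chi(B)=0$. If $B$ is small, then also
$$\mathbf E[m_\chi(B)\mid\chi_r]=0\quad\text{for every vertex } r \text{ of } B. \tag{5}$$
For a single edge this was noted in Step 1. For $2$-connected $B$, the definition gives (5) at each marked value of $\chi_r$. It then holds at the one unmarked value because the overall mean is zero.

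We claim that
$$\mathbf Em_\chi(H)=0\qquad(1\le|H|\le k). \tag{6}$$
Every block contained in $H$ lies in one maximal block of $H$. So $m_\chi(H)$ is the product of $m_\chi(B)$ over the maximal blocks $B$. Consider a component of $H$. If it is a block, its factor has mean zero and is independent of the other factors. Otherwise its block tree has at least two leaves, and one of them is small because $|H|\le2\ell+1$. This block meets the rest of $H$ in a single vertex $r$. Averaging over its other labels gives zero, by (5). This proves (6).

*Step 3: the size of the cumulants.* For a function $f$ of the labels on $B$, put
$$\|f\|_B=\sum_U\rho^{|U|-v(B)}\max\{|f(\chi)|:\ U\text{ is the set of marked vertices of }B\},$$
where $U$ runs over all sets of vertices of $B$.

If $B_1,\dots,B_j$ partition $B$, then $\|\prod_i f_i\|_B\le\prod_i\|f_i\|_{B_i}$. Indeed, $U$ is determined by its restrictions to the $B_i$, every unmarked vertex lies in some $B_i$, and $\rho\le1$.

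For a single edge, $\|\kappa(e)\|_e\le1$. For $2$-connected $B$, each singleton $U$ contributes at most $\|R(B)\|_B$ to $\|\kappa(B)\|_B$, and $U=\emptyset$ contributes at most $(v(B)+1)\|R(B)\|_B$. Since $v(B)\le k$, we get
$$\|\kappa(B)\|_B\le3k\|R(B)\|_B .$$
By induction, $\|\kappa(B)\|_B\le(3k)^{|B|-1}T_{|B|}$. Here $T_j$ counts the rooted trees with $j$ labeled leaves in which each internal node has at least two children. Such a tree has fewer than $2j$ nodes and is determined by its parent map, so $T_j\le(2j)^{2j}$. Consequently
$$\|\kappa(B)\|_B\le(12k^3)^k\le k^{6k}. \tag{7}$$

Next consider a $2$-connected $B$ with $|B|\le k$ and $v(B)\ge2\ell$. It is a $2\ell$-cycle, a $(2\ell+1)$-cycle, or a theta graph with $2\ell+1$ edges. (A theta graph consists of three internally disjoint paths with the same two ends.) In the last two cases $\kappa_\chi(B)=0$, as we now check.

Only the partition into single edges contributes to $R_\chi(B)$. The one other type of partition into blocks splits a theta graph into a cycle and the edges of a path. There the path can contribute only if both its ends are marked, and then the cycle contributes zero. Since $y_iz_i=0$ and $B$ is connected,
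$$\mathbf ER_\chi(B)=(1-p)^{|B|}\Big(\prod_i\mathbf Ey_i^{d_i}+(-1)^{|B|}\prod_i\mathbf Ez_i^{d_i}\Big),$$
where the $d_i$ are the degrees in $B$. For an odd cycle the two products cancel. For a theta graph both vanish, because some degree is $3$. As $B$ is not small, $\kappa_\chi(B)=0$.

Now let $B$ be $2$-connected, not a $2\ell$-cycle, and suppose $\kappa_\chi(B)\neq0$. Either $B$ has no marked vertex and $v(B)\le2\ell-1$, or it has one marked vertex and $v(B)\le\ell$. By (7) and $\lambda\ge1$,
$$\frac{|\kappa_\chi(B)|}{w(B)}\le k^{6k}\max\Big\{\frac{\lambda^{2\ell-1}}N,\frac{\lambda^{\ell-1}}{\sqrt N}\Big\}\le k^{6k}\frac{\gamma^\ell}\lambda\le\beta^k\theta, \tag{8}$$
where $q=8k\log N$ and $\theta=k^{-13k}q^{-k/2}$.

On a $2\ell$-cycle with a marked vertex, $\kappa_\chi$ is zero. On the remaining $2\ell$-cycles it has a common value, which we write as $\beta^{2\ell}\eta$. By (7), (4) and $k\le3\ell$,
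$$|\eta|\le(k^9\gamma/\beta)^{2\ell}N^{1-\ell}\le(21k)^{-2\ell}N^{1-\ell}. \tag{9}$$

*Step 4: the noise.* Condition on $\chi$. By (8), Lemma 3.3 gives variables $Z_e=G_e+F_e$ with cumulant $0$ on $2\ell$-cycles and cumulant $\beta^{-|H|}\kappa_\chi(H)$ on all other $H$ with $2\le|H|\le k$. By (9), we may take an independent family $X$ from Lemma 3.4. When $\ell=1$, take $X=0$. Define
$$D_e=\begin{cases}\kappa_\chi(e)&\text{if both ends of $e$ are marked},\\ \beta Z_e&\text{if exactly one end is marked},\\ \beta(Z_e+X_e)&\text{if neither end is marked}.\end{cases}$$
Given $\chi$, we have $\operatorname{cum}_H(D)=\kappa_\chi(H)$ for all $1\le|H|\le k$. Thus (3) and (6) give
$$\mathbf E\prod_{e\in H}D_e=0\qquad(1\le|H|\le k). \tag{10}$$

*Step 5: rounding.* Hypercontractivity gives $\|F_e\|_q\le q^{k/2}k^{3k}\theta\le \mathrm e^{-1}$. By Markov's inequality, the event $\mathcal B$ that some $|F_e|$ exceeds $1$ has probability at most $N^2\mathrm e^{-q}=N^{2-8k}$.

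Outside $\mathcal B$, all the numbers $p+D_e$ lie in $[0,1]$, and we include the edges independently with these probabilities. On $\mathcal B$, we include them independently with probability $p$. Let $\mu$ be the law of the resulting graph.

Outside $\mathcal B$, the vertices labeled $(1,0)$ form a clique. Their number in each half is binomial with mean of order $\rho N=\lambda\sqrt N\ge\sqrt N$. So under $\mu$ the required clique exists whp.

We have $\|D_e\|_{2k}\le1$ for every $e$. By (10) and Hölder's inequality, for $1\le|H|\le k$,
$$\Big|\mathbf E_\mu\prod_{e\in H}(x_e-p)\Big|=\Big|\mathbf E\,\mathbf 1_{\mathcal B}\prod_{e\in H}D_e\Big|\le N^{1-4k}.$$
We remove this error by a small mixture, in the manner of Alon et al. (2003). Let $h=\sum_{1\le|H|\le k}(\mathbf E_\mu\phi_H)\phi_H$. For $N\ge1/(p(1-p))$,
$$\|h\|_\infty\le N^{2k}\big(p(1-p)\big)^{-k}N^{1-4k}\le1/N .$$
Hence
$$\nu=\frac{\mu+(1/N-h)\mu_0}{1+1/N}$$
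is a probability measure. By orthonormality, $\mathbf E_\nu\phi_H=0$ for $1\le|H|\le k$, so $\nu$ is exactly $k$-wise independent. Since $\nu\ge\mu/(1+1/N)$, the clique exists whp under $\nu$ as well. ∎

### 3.2 Proof of Theorem 2.2

**Proof of (i):** Choose a constant integer $t\geq1$ such that
$$16\mathrm eC_0V(1-p_{\max})^{-2}p_{\max}^t\le1/2,$$
and put $t_0=2Vt$.

We first treat biclusters with a bounded side. Fix $a$. For a given set of $a$ rows, the number of columns on which they agree has the same moments of any fixed order as a binomial variable with parameters $n$ and $P_a$. Its central moment of order $4a+4$ is $O(n^{2a+2})$. It therefore deviates from $nP_a$ by more than $n^{3/4}$ with probability $O(n^{-a-1})$. By a union bound, the largest bicluster with $a$ rows has area $(aP_a+o(1))n$ whp. In particular, $W_n\ge(A-o(1))n$ whp.

The same argument, applied to $b$ columns and each string of length $b$, bounds the area of biclusters with $b$ columns by $(bp_{\max}^b+o(1))n$. Since $p_{\max}^b\le P_b$, whp all biclusters with a side of length at most $t_0$ have area at most $(A+o(1))n$.

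For the remaining biclusters we restrict to common neighborhoods before applying the eigenvalue bound, a device of Alon et al. (1998). Fix a symbol $x$, a set $I_0$ of $t$ rows and a set $J_0$ of $t$ columns. Keep the rows outside $I_0$ that equal $x$ throughout $J_0$, and the columns outside $J_0$ that equal $x$ throughout $I_0$. Let $Y$ be $X^{(x)}$ with all other rows and columns replaced by zeros.

Put $r=\lceil(2t+2)\log n\rceil$. Each term of $\operatorname{tr}(YY^T)^r$ depends on at most $2r(t+1)$ entries of $M$. This is at most $k$ if $C$ is large, so we may compute the expected trace for independent entries.

In that model, the numbers of kept rows and columns are binomial with means at most $p_{\max}^tn$. Their sum exceeds $3p_{\max}^tn$ with probability $\mathrm e^{-\Omega(n)}$. The choice of kept rows and columns is independent of the entries where they cross. Thus (1) gives, for large $n$,
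$$\mathbf E\operatorname{tr}(YY^T)^r\le n(4C_0p_{\max}^tn)^r .$$
By Markov's inequality, $\|Y\|^2\le4\mathrm eC_0p_{\max}^tn$ holds for all $x,I_0,J_0$, except with probability at most $Vn^{2t+1}\mathrm e^{-r}=o(1)$.

An $a\times b$ bicluster with $a,b>t_0$ contains a constant submatrix with $a\ge2t$ rows and at least $b/V\ge2t$ columns. Choosing $I_0$ and $J_0$ inside it gives $\|Y\|^2\ge(1-p_{\max})^2ab/(4V)$. By the choice of $t$, we get $ab\le n/2$. Since $A\ge P_1=1$, part (i) follows.

**Proof of (ii):** Apply Proposition 3.1 with $N=2n$ and $\gamma=\log^{-61}N$, replacing $k$ by $2\ell+1$. The assumption gives $n^{1/(2\ell)}\ge\log^{100}n$, so $\lambda\ge1$. Since $k\le\log N$, the second condition of (4) holds for large $N$. So does the third, because
$$\gamma^\ell\le(\log N)^{-61k/3}\le(\beta/\sqrt8)^k(\log N)^{-20k}\le\beta^kk^{-19k}(8k\log N)^{-k/2}.$$
The resulting constant square has area at least $c^2\lambda^2N$, which exceeds $n^{1+1/\ell}/\log^{123}n$ for large $n$. ∎

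### 3.3 Proof of Theorem 2.3

**Proof of (i):** Let $Y_a$ count the $a\times a$ biclusters. For independent entries, Section 3.1 of Park and Szpankowski (2005) shows that $\mathbf EY_a\to0$ when $a=\lceil2(1+\varepsilon)\log_Qn\rceil$, and that $\mathbf EY_a^2\sim(\mathbf EY_a)^2$ when $a=\lfloor2(1-\varepsilon)\log_Qn\rfloor$. For $\varepsilon<1/3$ and large $n$, every term in these moments involves at most $8\log_Q^2n$ entries. The same estimates therefore hold here, and Markov's and Chebyshev's inequalities give the claim.

**Proof of (ii):** Let $\mathcal E$ be the event that a graph on $N=2n$ vertices has a clique with at least $n^{1/2-\varepsilon}$ vertices in each half. Linear programming duality (cf. Benjamini et al. (2012)) gives
$$\max_\nu\nu(\mathcal E)=\min\{\mathbf E_{\mu_0}f:\ \deg f\le k,\ f\ge\mathbf 1_{\mathcal E}\}, \tag{11}$$
where $\nu$ runs over the $k$-wise independent laws with edge probability $p$. Let $f$ attain the minimum. Then $f\ge0$ and $\|f\|_1\le1$, with norms taken under $\mu_0$.

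Like O'Donnell and Zhao (2018), we bound $f$ by hypercontractivity. To avoid losing a factor exponential in $k$, we treat each degree separately. Interpolation and (2) give
$$\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}\le\big((4/\beta)^{k/2}\|f\|_2\big)^{2/3},$$
so $\|f\|_2\le(4/\beta)^k$.

For $1\le d\le k$, let $f_d$ be the projection of $f$ onto the span of the $\phi_H$ with $|H|=d$. Put $q=2k/d$ and $q'=q/(q-1)$. Interpolation gives $\|f\|_{q'}\le\|f\|_2^{d/k}\le(4/\beta)^d$. Since $\|f_d\|_2^2=\langle f,f_d\rangle\le\|f\|_{q'}\|f_d\|_q$, another use of (2) yields
$$\|f_d\|_2\le\Big(\frac{32k}{\beta^3d}\Big)^{d/2}. \tag{12}$$

Now select each vertex independently with probability $\rho=2n^{-1/2-\varepsilon}$. Join all pairs of selected vertices, and include the other edges independently with probability $p$. Call this law $\mu$. Then $\mu(\mathcal E)\to1$, and
$$\mathbf E_\mu\phi_H=\rho^{v(H)}\Big(\frac{1-p}p\Big)^{|H|/2}\le\rho^{v(H)}\beta^{-|H|/2}.$$
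There are at most $N^v(\mathrm ev^2/d)^d$ subgraphs with $v$ vertices and $d$ edges. Apply the Cauchy–Schwarz inequality for each pair $(v,d)$, and use (12) and $\sum_{d\ge1}(s/d)^d\le \mathrm e^s$. This gives
$$|\mathbf E_\mu f-\mathbf E_{\mu_0}f|\le\sum_{v\ge2}(\rho\sqrt N)^v\sum_{d\ge1}\Big(\frac{10v\sqrt k}{\beta^2d}\Big)^d\le\sum_{v\ge2}\Big(\rho\sqrt N\,\mathrm e^{10\sqrt k/\beta^2}\Big)^v .$$
If $k\le\beta^4\varepsilon^2\log^2n/400$, the last sum is $O(n^{-\varepsilon})$. Therefore
$$\mathbf E_{\mu_0}f\ge\mathbf E_\mu f-o(1)\ge\mu(\mathcal E)-o(1)=1-o(1).$$
By (11), some $k$-wise independent graph satisfies $\mathcal E$ whp. Converting it into a matrix completes the proof. ∎

## Appendix: Proof of Lemma 3.4

For $s\in\mathbb Z_{2\ell}$, let $U_s$ be a Haar orthogonal $N\times N$ matrix, and let $S_s$ be a copy of $S=(\Gamma\Gamma^T)^{1/2}$, where $\Gamma$ is an $N\times N$ standard Gaussian matrix. Take all these matrices independent, and set
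$$\Gamma_s=U_s^TS_sU_{s+1}.$$
In the polar decomposition $\Gamma=SO$, the factor $O$ is Haar and independent of $S$. So $\Gamma_s$ is standard Gaussian given $U_s$. If one of the $\Gamma_s$ is omitted, the others can be exposed in cyclic order, each using a new pair $S_s,U_{s+1}$. Hence any $2\ell-1$ of them are independent standard Gaussian matrices.

Give each vertex $i$ an independent uniform class in $\mathbb Z_{2\ell}$ and an independent uniform sign $\xi_i$. If $i$ has class $s$ and $j$ has class $s+1$, put
$$X_{\{i,j\}}=\xi_i\xi_j\operatorname{sgn}\big((\Gamma_s)_{ij}\big).$$
Put $X_e=0$ on all other edges.

Condition on the classes, and let $1\le|H|\le2\ell+1$. The product $\prod_{e\in H}X_e$ has mean zero unless every edge joins consecutive classes, every degree is even, and all $2\ell$ matrices are used. The first two conditions make $H$ bipartite with even degrees, so $|H|$ is even. By the third, $H$ then has exactly one edge between each pair of consecutive classes. Since the degrees are even, $H$ is a $2\ell$-cycle that visits the classes in order.

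A given $2\ell$-cycle visits the classes in order with probability $4\ell(2\ell)^{-2\ell}$. Its vertices then select one column from each $U_s$, and these columns are independent uniform unit vectors. Let $T$ be the integral operator on the unit sphere, with its uniform probability measure, whose kernel is the symmetric function $g(x,y)=\mathbf E\operatorname{sgn}(x^TSy)$. The mean of the product along the cycle is
$$\eta_0=4\ell(2\ell)^{-2\ell}\operatorname{tr}T^{2\ell}.$$
The functions $f_i(x)=\sqrt N\,x_i$ are orthonormal. Two applications of Jensen's inequality give
$$\operatorname{tr}T^{2\ell}\ge\sum_{i=1}^N\langle f_i,Tf_i\rangle^{2\ell}\ge N\alpha^{2\ell},\qquad\text{where }\alpha=\mathbf E\big[g(x,y)\langle x,y\rangle\big].$$

We now bound $\alpha$. The orthogonal polar factor of $\Gamma_s$ is $U_s^TU_{s+1}$, so $\alpha=\mathbf E[\operatorname{sgn}(\Gamma_{11})O_{11}]$. Let $a$ and $b$ be the first rows of $\Gamma$ and $O$. By invariance under right multiplication by orthogonal matrices, $\mathbf E[b\mid a]$ equals $a/|a|$ times a function of $|a|$. Also $\langle a,b\rangle=S_{11}$ and $|a|^2=(S^2)_{11}$. With $\omega$ uniform on the sphere, it follows that
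$$\alpha=\mathbf E|\omega_1|\cdot\mathbf E\frac{S_{11}}{\sqrt{(S^2)_{11}}}.$$

By Hölder's inequality, the moments of a nonnegative random variable satisfy $m_2^3\le m_1^2m_4$. Applied to $|\omega_1|$, this gives $\mathbf E|\omega_1|\ge(3N)^{-1/2}$. Applied to the spectral measure of $S$ at the first coordinate vector, it gives
$$\frac{S_{11}}{\sqrt{(S^2)_{11}}}\ge\frac{(S^2)_{11}}{\sqrt{(S^4)_{11}}}.$$
Here $(S^2)_{11}$ is chi-squared with $N$ degrees of freedom, and $\mathbf E(S^4)_{11}=2N^2+N$. For large $N$, with probability at least $1/2$ we have both $(S^2)_{11}\ge N/2$ and $(S^4)_{11}\le9N^2$. Therefore $\alpha\ge1/(12\sqrt{3N})\ge1/(21\sqrt N)$, and
$$\eta_0\ge(21k)^{-2\ell}N^{1-\ell}.$$

Finally, multiply $X_e$ by $\eta/\eta_0\in[-1,1]$ on the edges between classes $0$ and $1$. The product along each $2\ell$-cycle now has mean $\eta$, and every other nonempty product of at most $k$ distinct variables has mean zero. Every partition of such a set of edges into two or more parts has a part with fewer than $2\ell$ edges. The cumulants therefore equal these moments, which proves the lemma. ∎
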